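# Identification From Time-Ordered Dismissible Component Conditions Is Undecidable When All But Two Variables Are Binary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robins, Richardson and Shpitser showed that the outcome of an unobserved trial arm can be computed from two observed arms under two testable conditions. Each says that a component of treatment does not affect a conditional distribution. For assumptions that come from one expanded graph, they gave a complete identification algorithm. We show that no such algorithm exists for finite lists of conditions of the same kind. In our construction every variable is measured and every distribution is strictly positive. Each condition concerns one variable given at most six of its predecessors in a single temporal order. All variables are known to be binary except two, which may have any finite number of levels. From a polynomial we compute a list under which the mediation formula is valid if the polynomial has no integer root, and the target is not identified if it has one. With at most one variable of unspecified size, identification is decidable.

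**Keywords:** mediation analysis; separable effects; identification; undecidability

## 1 Introduction

The interventionist theory of mediation (Robins and Richardson, 2010; Robins, Richardson and Shpitser, 2022, hereafter RRS) regards a binary treatment $A$ as having two components, $N$ and $O$. A trial of $A$ supplies the two arms in which the components agree. The aim is to predict an arm in which they differ. By Proposition 1 of RRS, this is possible if $O$ does not affect the distribution of a mediator $M$, and $N$ does not affect the distribution of the outcome $Y$ given $M$. The prediction is then the mediation formula of Pearl (2001):

$$E[Y(n=0,o=1)]=\sum_m E[Y\mid A=1,M=m]\;p(m\mid A=0).\tag{1}$$

Stensrud et al. (2022) call such hypotheses *dismissible component conditions*. They can be stated without a graph, and a four-arm trial can test them. For assumptions encoded by a single expanded graph, RRS decide identification using the recanting witness and recanting district criteria (Avin et al., 2005; Shpitser, 2013).

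Conditions established for different subsets of the variables need not come from a single graph. It is natural to ask for a complete algorithm that works directly from a list of them. We prove that none exists when all but two variables are known to be binary, even if the whole list respects one temporal order. As in graphical identification theory, the question is whether identification holds for *every* choice of the unspecified state spaces.

The closest earlier results concern conditional independence implication. Li (2021) proved it undecidable when one variable is constrained to be binary. Li (2023) and Kühne and Yashfe (2022) removed that constraint, and Li (2024) showed that two Bayesian networks suffice. Those constructions use functional dependences, and hence zero probabilities. They also assume independences among the variables. Neither device is available here, since our distributions are positive and our assumptions only compare arms. In the causal literature, Tikka et al. (2019) proved that identification under context-specific independence is NP-hard. The question of which conditionals determine a distribution was studied by Gelman and Speed (1993).

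We borrow two ideas. Boege (2021) encoded von Staudt's ruler arithmetic by Gaussian conditional independence, and we adapt his encoding to binary variables. Rounding a sufficiently accurate real solution of a Diophantine equation goes back to D. Richardson (1968).

Section 2 states the results. Section 3 shows that conditions comparing two arms can force independences and dependences within an arm. Section 4 uses these to encode a Diophantine equation.

## 2 Identification Of A Mixed Arm From A List Of Conditions

### 2.1 Specifications

Let $V=(V_1,\dots,V_k)$ be the measured post-treatment variables in temporal order, with $V_k=Y$ binary. Write $p_{no}$ for the distribution of $V(n,o)$. Randomization of $A$ identifies $p_{00}$ and $p_{11}$. For $C\subseteq\{V_1,\dots,V_{j-1}\}$, define the *conditions*

$$
\begin{aligned}
(O:V_j\mid C):&\qquad p_{n0}(V_j\mid C)=p_{n1}(V_j\mid C)\quad\text{for }n=0,1,\\
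(N:V_j\mid C):&\qquad p_{0o}(V_j\mid C)=p_{1o}(V_j\mid C)\quad\text{for }o=0,1.
\end{aligned}
$$

A *specification* consists of the ordered variables, a finite list of conditions, and a set of variables, including $Y$, that are declared binary. The other variables are *unrestricted* and may have any finite state space. The *model* is the set of quadruples of strictly positive distributions that satisfy the specification.

We say that $E[Y(0,1)]$ is *identified* if it is equal for any two members of the model that have the same state spaces and the same $p_{00}$ and $p_{11}$.

Every member of the model arises from a causal model on the complete expanded graph. One generates each $V_j$, with its own independent error, from its distribution under $p_{no}$ given the entire past.

**Example: Cigarettes Without Nicotine.** In the example of RRS, $N$ is nicotine, $O$ is the rest of the cigarette, $M$ is hypertension and $Y$ is myocardial infarction. Formula (1) follows from $(O:M\mid\emptyset)$ and $(N:Y\mid M)$. Suppose the second condition is accepted, but the first is replaced by $O$-conditions for various small groups of biomarkers, some of which include $M$. Theorem 1 concerns whether (1) still follows.

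### 2.2 Main Results

**Theorem 1.** *From a nonconstant polynomial $P$ with integer coefficients, one can compute a specification with the following properties.*

1. *All variables but two are declared binary. The last two variables, $M$ and $Y$, are binary.*
2. *The list contains $(N:Y\mid M)$. Every other condition has the form $(O:V_j\mid C)$, where $V_j\neq Y$ and $C$ consists of at most six variables earlier than $V_j$.*
3. *If $P$ has no integer root, then (1) holds throughout the model. If $P$ has an integer root, then $E[Y(0,1)]$ is not identified.*

*Consequently, identification from such specifications is undecidable.*

The last assertion uses the theorem of Davis, Putnam, Robinson and Matiyasevich: no algorithm decides whether a multivariate integer polynomial has an integer root (Matiyasevich, 1970).

The number two cannot be lowered. The following result is proved in the Appendix.

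**Theorem 2.** *Identification is decidable for specifications with at most one unrestricted variable.*

**Corollary 1.** *Consider specifications with properties 1 and 2 of Theorem 1.*

*(a) No sound proof system with a recursively enumerable set of theorems proves identification whenever it holds.*

*(b) No computable function of the specification bounds the number of levels needed to exhibit non-identification.*

*Proof:* For fixed state spaces, non-identification is a first-order statement about the real field, and is therefore decidable (Tarski, 1951). Searching over state spaces enumerates the non-identified specifications. A complete proof system, or a computable bound, would then give a decision procedure. ∎

### 2.3 Reduction To A Pair Of Distributions

Consider a specification with properties 1 and 2. A *separating pair* is a pair $q,q'$ of strictly positive distributions on the variables other than $Y$, with common admissible state spaces, such that

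- $q(V_j\mid C)=q'(V_j\mid C)$ for every listed $O$-condition, and
- $q(M)\neq q'(M)$.

**Lemma 1.** *If there is no separating pair, then (1) holds throughout the model. If there is one, then $E[Y(0,1)]$ is not identified.*

*Proof:* In the first case $p_{01}(M)=p_{00}(M)$. Together with $p_{01}(Y\mid M)=p_{11}(Y\mid M)$, this gives (1).

In the second case, extend $q$ and $q'$ to $Y$ by a common positive kernel that depends on $M$ alone and differs between its two values. Then $(p_{00},p_{01},p_{10},p_{11})=(q,q,q,q)$ and $(q,q',q,q)$ both belong to the model. They share their observed arms and disagree on the target. ∎

## 3 Forcing Independence Within An Arm

From now on binary variables take the values $\pm1$. An *ordered system*, on ordered variables that are binary or unrestricted, is a nonempty finite set of statements of two types.

- **(I)** $X\perp B\mid C$. Here $X$ is one binary variable, every member of the nonempty set $B$ follows $X$ and all of $C$, and every member of $C$ that precedes $X$ is binary.
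- **(D)** $X\not\perp B$. Here $X$ and $B$ are single binary variables and $X$ precedes $B$. For this type put $C=\emptyset$.

A *solution* is a strictly positive distribution, on admissible finite state spaces, that satisfies every statement.

**Proposition 1.** *From an ordered system one can compute a list of $O$-conditions, on its variables and some new binary variables ending in $M$, that has a separating pair if and only if the system has a solution. If each statement mentions at most six variables, then each condition mentions at most seven.*

*Proof:* Write $[B\mid C]$ for the requirement $q(B\mid C)=q'(B\mid C)$, and $[B]$ when $C$ is empty. If all of $B$ follows all of $C$, the chain rule converts this requirement into an equivalent list of conditions in the sense of Section 2.1.

For each statement, let $E$ consist of $X$ and the members of $C$ that precede it, and let $T=(B\cup C)\setminus E$. Insert a new binary variable $G$ after $X$ and before the next original variable. Place $M$ last. Impose:

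- (a) $[(E\cup\{G\})\setminus\{F\}]$ for each $F\in E\cup\{G\}$;
- (b) $[T\mid E,G]$;
- (c) $[E\cup T]$;
- (d) for type (I), $[B\mid C,G]$ and $[M\mid E,G]$; for type (D), $[M\mid B,G]$.

These respect the order and the bound on size. Let $\chi(e)$ be the product of the entries of $e$. Put $h_S=q'(S)/q(S)$. Then $[B\mid C]$ says that $h_{B\cup C}=h_C$, and $h_S=E_q[h_{S'}\mid S]$ whenever $S\subseteq S'$.

*From a separating pair to a solution.* Since $q(M)\neq q'(M)$, requirement (d) gives $q(E,G)\ne q'(E,G)$ for type (I). For type (D) it gives $q(B,G)\ne q'(B,G)$, and then (b) gives $q(E,G)\ne q'(E,G)$ again.

By (a), the difference of these two tables sums to zero over each coordinate. It therefore equals $\kappa g\chi(e)$ for some $\kappa\neq0$, so

$$h_{E,G}(e,g)=1+\kappa g\chi(e)/q(e,g).\tag{2}$$

By (b) and (c), $E_q[h_{E,G}\mid E,T]=1$. Thus $\sum_g g\,q(g\mid e,t)/q(e,g)=0$, which implies $q(g\mid e,t)=q(g\mid e)$. Hence

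$$G\perp T\mid E\quad\text{under }q.\tag{3}$$

For type (D), (b), (2) and (3) give

$$q'(b,g)-q(b,g)=\kappa g\,\{q(b\mid X=1)-q(b\mid X=-1)\}.$$

The left side is not identically zero, so $X\not\perp B$ under $q$.

For type (I), we have $h_{B,C,G}=\sum_x q(x\mid b,c,g)\,h_{E,G}$. The two values of $h_{E,G}$ in this sum do not depend on $b$, and by (2) they lie on opposite sides of 1. By (d) the sum does not depend on $b$ either. Hence $X\perp B\mid C,G$. By (3) we also have $G\perp B\mid C,X$. Positivity now gives

$$q(b\mid c,x)=q(b\mid c,x,g)=q(b\mid c,g)\quad\text{for all }x,g,$$

so $X\perp B\mid C$. The margin of $q$ on the original variables is therefore a solution.

*From a solution to a separating pair.* Let $q_0$ be a solution. Extend it to a distribution $\nu$ by making $M$ and all the $G$'s independent fair signs. For statement $j$, put $\varphi_j=g\chi(e)/q_0(e)$. For type (I) let $\psi_j=\varphi_j$. For type (D) let

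$$\psi_j=E_\nu[\varphi_j\mid B,G]=g\,\frac{q_0(b\mid X=1)-q_0(b\mid X=-1)}{q_0(b)}.$$

This never vanishes, because $B$ is binary and depends on $X$. For small $\epsilon>0$ define

$$q=\nu\Big(1+\epsilon m\sum_j\psi_j^{-1}\Big),\qquad q'=\nu\Big(1+\epsilon m\sum_j\psi_j^{-1}+\epsilon\sum_j\varphi_j+\epsilon^2m\Big).$$

The terms with index $j$ are odd in $g_j$, so they disappear from every margin that omits $G_j$. In particular $q$ and $q'$ are positive probability distributions, and (c) holds.

Let $S$ be a set that contains $G_j$, no other $G$, and not $M$. Then $h_S=1+\epsilon E_\nu[\varphi_j\mid S]$. This gives (b). It gives (a), because $\chi$ sums to zero over each coordinate. For type (I) it gives $[B\mid C,G]$, because $X\perp B\mid C$ under $q_0$.

On $(E,G,M)$ for type (I), and on $(B,G,M)$ for type (D), the two densities relative to $\nu$ are

$$1+\epsilon m/\psi_j\qquad\text{and}\qquad(1+\epsilon\psi_j)(1+\epsilon m/\psi_j).$$

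Their ratio does not depend on $m$, which completes (d). Finally, $E_q[M]=0$ and $E_{q'}[M]=\epsilon^2$. ∎

Write $\rho$ for correlation. We will use the following product rule, which holds because a regression on a binary variable is linear:

$$X\perp X'\mid B\ \text{ with }B\text{ binary}\quad\Longrightarrow\quad\rho(X,X')=\rho(X,B)\,\rho(B,X').\tag{4}$$

**Example: Why State Spaces Matter.** Take the order $X,X',W,Z,Z'$, with all variables other than $W$ binary, and the statements

$$X\perp Z\mid W,\quad X\perp Z'\mid W,\quad X'\perp Z\mid W,\quad X\perp Z,\quad X\not\perp Z',\quad X'\not\perp Z.$$

By (4) there is no solution with $W$ binary. There is one when $W$ is a pair of independent fair signs: let $X,Z'$ be noisy copies of the first sign and $X',Z$ noisy copies of the second. Proposition 1 and the argument of Lemma 1 thus give a list that implies (1) when $W$ is declared binary, but does not identify the target when $W$ is unrestricted.

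## 4 Encoding A Diophantine Equation

Theorem 1 follows from Lemma 1, Proposition 1 and the next result.

**Proposition 2.** *From a nonconstant integer polynomial $P$ one can compute an ordered system that has a solution if and only if $P$ has an integer root. The system has two unrestricted variables, and each statement mentions at most six variables.*

The variables are ordered as follows, and only $L_1$ and $L_2$ are unrestricted:

$$R_1,\ R_2,\ \text{the points},\ L_1,\ L_2,\ \text{the lines}.$$

Points and lines are binary variables, each group ordered by time of creation.

The temporal order creates two difficulties. We can say that a point depends on $L_1$ alone, but the same statement for $L_2$ is not ordered. Also, a line comes after $(L_1,L_2)$ and may be pure noise in some strata, where it then constrains nothing. We handle both by approximation. The system will contain a number that bounds the probability of the exceptional strata, and its own equations will force that number to be small.

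In Sections 4.1–4.5, all probabilities refer to an arbitrary solution of the system under construction.

### 4.1 Points And Lines

Write $R=(R_1,R_2)$, $L=(L_1,L_2)$ and $\xi=(R_1,R_2,R_1R_2)$. Impose $R_1\perp L$ and $R_2\perp L\mid R_1$, so that $R\perp L$.

A *level* is a set $C\subseteq\{L_1,L_2\}$, and a *stratum* is a value $c$ of $C$. Each line is assigned one level. For a point $X$, and a line $W$ of level $C$, define vectors in $\mathbb R^3$ by

$$a_X(c)=\operatorname{Cov}(X,\xi\mid c),\qquad E[W\mid R,c]=\text{constant}+b_W(c)\cdot\xi.$$

The first definition applies at every level. Since $R\perp L$,

$$a_X(C)=E[a_X(L)\mid C].\tag{5}$$

We use four abbreviations, in which $C$ is the level of $W$.

- $X$ is *fixed* means $X\perp L\mid R$. Then $a_X$ is the same in all strata.
- $X$ is *finite* means $X\perp L\mid R_1$ and $R_1\not\perp X$. Then $X\perp L$, and the first coordinate of $a_X(c)$ is a nonzero constant $\alpha_X$.
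- $X$ is *paired with* $W$ means $X\perp W\mid R,C$. Then $\operatorname{Cov}(X,W\mid c)=a_X(c)\cdot b_W(c)$.
- $X$ *lies on* $W$ means that they are paired and $X\perp W\mid C$. Given the pairing, this is equivalent to $a_X(c)\cdot b_W(c)=0$ for all $c$.

Introduce a *frame* of four fixed points $F_0,\dots,F_3$. Require $F_0$ and $F_3$ to be finite, and impose $R_1\perp F_1$ and $R_1\perp F_2$. Introduce lines $W_1,W_2$ of level $\emptyset$, paired with all four points. Let $F_0,F_2$ lie on $W_1$, and let $F_0,F_1$ lie on $W_2$. Impose

$$F_1\not\perp W_1,\qquad F_2\not\perp W_2,\qquad F_3\not\perp W_1,\qquad F_3\not\perp W_2.$$

The map $a\mapsto(a_1,\ a\cdot b_{W_1},\ a\cdot b_{W_2})$ sends the vectors of $F_0,F_1,F_2$ to nonzero multiples of the standard basis. It sends the vector of $F_3$ to one with no zero entry. Rescaling the last two coordinates gives a linear isomorphism $\Lambda$ under which the frame vectors are proportional to

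$$(1,0,0),\qquad(0,1,0),\qquad(0,0,1),\qquad(1,1,1).\tag{6}$$

For a finite point, $\Lambda a_X(c)=\alpha_X(1,x,y)$. We call $(x,y)$ its *position* in stratum $c$. Thus $F_0$ is at $(0,0)$, $F_3$ is at $(1,1)$, and $F_1,F_2$ are the horizontal and vertical points at infinity.

### 4.2 Polynomial Equations In Most Strata

To *require collinearity* of three points at level $C$, introduce a new line $W$ of level $C$ on which all three lie. Also introduce a new fixed point $H_W$, paired with $W$, and impose $H_W\not\perp W$.

Call a stratum $c$ *regular* if $b_W(c)\neq0$ for every line introduced in this way at level $C$. In a regular stratum, each of the required triples is collinear in the projective plane.

**Lemma 2.** *For each such line, $\Pr\{b_W(C)=0\}\le1-\rho(H_W,W)^2$. In particular, the single stratum of level $\emptyset$ is regular.*

*Proof:* Let $H',W'$ be $H_W,W$ standardized to have mean zero and variance one. Let $J$ indicate that $b_W(C)\ne0$. Since $H_W\perp C$, we have $E[H'W'\mid C]=0$ when $J=0$. Hence

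$$\rho(H_W,W)^2=(E[H'W'J])^2\le E[H'^2J]=E[J].$$

At level $\emptyset$ the indicator $J$ is constant and the correlation is nonzero, so $J=1$. ∎

A finite point at position $(t,t)$ *represents* the number $t$. The next lemma is a form of von Staudt's construction.

**Lemma 3.** *Given finite points $X_1,\dots,X_r$ and finitely many integer polynomial equations in $r$ unknowns, one can compute collinearity requirements on these points, the frame and new finite points with the following property. Positions of $X_1,\dots,X_r$ extend to positions meeting the requirements if and only if they represent a solution of the equations.*

*Proof:* Collinearity with $F_0$ and $F_3$ says that a point represents a number. Those two points represent 0 and 1.

Given numbers $t$ and $t'$, a new finite point has position $(t,t')$ exactly when it is collinear with $F_2$ and $(t,t)$, and also with $F_1$ and $(t',t')$. The positions $(0,x)$, $(1,y)$, $(t,z)$ are collinear exactly when

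$$z=x+t(y-x).$$

This relation expresses equality, multiplication and the map $t\mapsto1-t$. The equations $e^2=1$ and $(1-e)h=1$ then define $h=1/2$. Finally, $z=x+y$ is equivalent to $hz=x+h(y-x)$.

Write each given equation as an equality of polynomials with nonnegative coefficients, and introduce a number for each intermediate sum and product. ∎

To *impose equations at level $C$* is to impose these requirements at that level. The equations then hold in every regular stratum.

### 4.3 Representing A Correlation

Positions are insensitive to the strength of an association, whereas Lemma 2 involves a correlation. The following device connects the two.

Let $X$ be a point other than $F_0,F_1,F_2$, and let $W$ be a line. A *meter* for $(X,W)$ consists of the following, all at level $\emptyset$.

- A new number $t$, and new finite points $P_1,P_2$ placed at $(1,t)$ and $(t,1)$ as in Lemma 3.
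- New lines $Q_1,Q_2$, with $F_0,F_2$ lying on $Q_1$ and $F_0,F_1$ lying on $Q_2$.
- The pairing of each $P_i$ with each $Q_j$, and the statements $P_1\not\perp Q_1$ and $P_2\not\perp Q_2$.
- The six statements

$$
\begin{array}{lll}
P_1\perp Q_1\mid X,\quad&P_1\perp Q_2\mid X,\quad&X\perp Q_2\mid W,\\
P_2\perp Q_2\mid W,&P_2\perp Q_1\mid W,&W\perp Q_1\mid X.
\end{array}\tag{7}
$$

The statements (7) are of type (I), because they involve only binary variables and $Q_1,Q_2$ come last among them.

**Lemma 4.** *The number in a meter for $(X,W)$ satisfies $t^2=\rho(X,W)^2$.*

*Proof:* Consider the ratio

$$\frac{\rho(P_1,Q_2)\,\rho(P_2,Q_1)}{\rho(P_1,Q_1)\,\rho(P_2,Q_2)}.$$

Its denominator is nonzero, and it is unchanged if covariances replace correlations. The functionals $a\cdot b_{Q_1}$ and $a\cdot b_{Q_2}$ are multiples of the second and third coordinates of $\Lambda a$. So the ratio equals $t^2$.

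On the other hand, (4) and (7) give

$$
\begin{aligned}
\rho(P_1,Q_1)&=\rho(P_1,X)\rho(X,Q_1),&\rho(P_1,Q_2)&=\rho(P_1,X)\rho(X,W)\rho(W,Q_2),\\
\rho(P_2,Q_2)&=\rho(P_2,W)\rho(W,Q_2),&\rho(P_2,Q_1)&=\rho(P_2,W)\rho(W,X)\rho(X,Q_1).
\end{aligned}
$$

So the ratio also equals $\rho(X,W)^2$. ∎

### 4.4 The System Associated With A Polynomial

Let $P$ have $n$ unknowns and degree $d\geq1$. Let $\|P\|$ be the sum of the absolute values of its coefficients, and put $\Gamma=10\,n\,d^2\,4^d\|P\|^2$.

Introduce finite points

$$X_{z_i},\ X_{u_i},\ X_{v_i}\quad(1\le i\le n),\qquad X_w,\ X_s,\ X_f,$$

which we call *labelled*. Let each $X_{z_i}$ be fixed, and impose

$$X_{u_i}\perp L_2\mid R,L_1,\qquad X_s\perp L_1\mid R,\qquad X_s\perp L_2\mid R.\tag{8}$$

Introduce lines $W_0,W_3$ of level $\emptyset$. Impose $X\perp W_0\mid R_1$ for each labelled $X$. Let $F_0$ lie on $W_3$, pair $F_3$ with $W_3$, and impose $F_3\not\perp W_3$.

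In the equations below, each labelled point stands for its subscript, and $|\cdot|$ is the Euclidean norm. At level $L$ impose, for all $i$,

$$w=|v|^2,\qquad fu_i=0,\qquad f(v_i-z_i)=0,\qquad(s-f)\{(v_i-u_i)^3-(v_i-u_i)\}=0.\tag{9}$$

At level $\{L_2\}$ impose

$$w=|v|^2.\tag{10}$$

Let $\mathcal W$ be the set of lines created for (9) and (10). Attach a meter $t_W$ to $(H_W,W)$ for each $W\in\mathcal W$, a meter $t_X$ to $(X,W_0)$ for each labelled $X$, and a meter $t_*$ to $(F_3,W_3)$.

Finally, with new numbers $K$ and $\zeta$, impose at level $\emptyset$

$$
\begin{gathered}
s=0,\qquad f=1,\qquad P(z)=0,\qquad Kt_Xt_*=1\ \text{ for each labelled }X,\\
\Gamma K^{2d+4}\sum_{W\in\mathcal W}(1-t_W^2)+\zeta^2=1.
\end{gathered}\tag{11}
$$

This completes the system. Every statement is of type (I) or (D). The largest statements have the form $X\perp W\mid R_1,R_2,L_1,L_2$ and mention six variables.

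### 4.5 A Solution Yields An Integer Root

In irregular strata a labelled point need not represent a number. We therefore define its *value* in every stratum by

$$\operatorname{val}_X(c)=\frac{a_X(c)\cdot b_{W_3}/\alpha_X}{a_{F_3}\cdot b_{W_3}/\alpha_{F_3}}.$$

**Lemma 5.** *Let $X$ be labelled.*

*(a) If $X$ represents $t$ in stratum $c$, then $\operatorname{val}_X(c)=t$.*

*(b) At every level, $\operatorname{val}_X(C)=E[\operatorname{val}_X(L)\mid C]$.*

*(c) In every stratum $|\operatorname{val}_X(c)|\le|K|$. Moreover $|K|\ge1$.*

*Proof:* The value is an affine function of the position, equal to 0 at $F_0$ and to 1 at $F_3$. This proves (a). Part (b) follows from (5).

For (c), write $\sigma$ for standard deviation. Each of $X$ and $R$ is independent of $L$, so Cauchy–Schwarz gives

$$|a_X(c)\cdot b_{W_3}|=|\operatorname{Cov}(X,E[W_3\mid R]\mid c)|\le\sigma_X\sigma_{W_3}.$$

By (4),

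$$|\alpha_X|=|\rho(X,R_1)|\,\sigma_X\sigma_{R_1}\ge|\rho(X,W_0)|\,\sigma_X\sigma_{R_1}.$$

Also $|\alpha_{F_3}|\le\sigma_{F_3}\sigma_{R_1}$ and $|a_{F_3}\cdot b_{W_3}|=|\rho(F_3,W_3)|\,\sigma_{F_3}\sigma_{W_3}$. Combining these with Lemma 4 and (11),

$$|\operatorname{val}_X(c)|\le\frac1{|\rho(X,W_0)\,\rho(F_3,W_3)|}=|K|.$$

The last equality also shows that $|K|\geq1$. ∎

*Proof of Proposition 2:* The construction of a solution from an integer root is given in Appendix A.1. Suppose conversely that a solution is given. Write $K$ for $|K|$, and put

$$\eta=\sum_{W\in\mathcal W}(1-t_W^2).$$

By Lemmas 2 and 4, the probabilities that $L$ is irregular and that $L_2$ is irregular sum to at most $\eta$. By (11), $\Gamma K^{2d+4}\eta\le1$. In particular $\eta\le1$.

Let $z,u,v,w,s,f$ now denote the values of the labelled points at level $L$. These are random variables with coordinates bounded by $K$. The vector $z$ is constant and $P(z)=0$. By (8), (11) and Lemma 5, $u$ is a function of $L_1$, and

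$$E[s\mid L_1]=E[s\mid L_2]=0,\qquad E[f]=1.\tag{12}$$

We first show that $v$ is nearly a function of $L_2$. Put $\bar v=E[v\mid L_2]$ and $\bar w=E[w\mid L_2]$. Then

$$E|v-\bar v|^2=E[\,|v|^2-w\,]-E[\,|\bar v|^2-\bar w\,].$$

By (9) and (10), the two integrands vanish in the regular strata of their respective levels. Each is bounded in absolute value by $nK^2+K\le2nK^2$. Therefore

$$E|v-\bar v|^2\le2nK^2\eta.\tag{13}$$

Let $D(x)$ be the distance from $x$ to $\mathbb Z^n$. This function is 1-Lipschitz, is invariant under integer translations, and is at most $\sqrt n/2$. Consider a regular stratum of level $L$. By (9), if $s\ne f$ then $v-u\in\mathbb Z^n$, and if $f\ne0$ then $u=0$ and $v=z$. Hence in regular strata

$$s\,\{D(v)-D(u)\}=f\,D(z).$$

In every stratum the two sides differ by at most $K\sqrt n$. By (12), $E[sD(u)]=E[sD(\bar v)]=0$. Taking expectations and using (13),

$$D(z)\le E\big[s\{D(v)-D(\bar v)\}\big]+K\sqrt n\,\eta\le K^2\sqrt{2n\eta}+K\sqrt n\,\eta\le3K^2\sqrt{n\eta}.$$

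Let $z^*$ be an integer point nearest to $z$. On the segment joining them, every coordinate is at most $2K$ in absolute value, so $|\nabla P|\le d\|P\|(2K)^d$ there. Since $P(z)=0$,

$$P(z^*)^2\le9\,n\,d^2\,4^d\|P\|^2K^{2d+4}\eta\le\frac9{10}.$$

As $P(z^*)$ is an integer, it is zero. ∎

## 5 Conclusion

The hypotheses of Proposition 1 of RRS can be tested and stated without a graph. Once arbitrary time-ordered lists of such hypotheses are admitted, along with the knowledge that all but two variables are binary, no algorithm can determine whether they identify a mixed arm. By Corollary 1, no sound and effective extension of the do-calculus or the potential outcome calculus is complete for these specifications.

This is a worst-case statement about exact identification. The lists we construct are long, and our counterexamples contain small probabilities and show only small differences in the target. The completeness results of RRS for a single expanded graph are unaffected.

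## Appendix

### A.1 Construction Of A Solution From An Integer Root

Let $z\in\mathbb Z^n$ be a root of $P$.

**Step 1: Positions.** Choose $m\ge2$ and a path $y^1=0,\dots,y^m=z$ whose increments lie in $\{-1,0,1\}^n$. Let $L$ be uniform on $\{1,\dots,m\}^2$, and set

$$
\begin{gathered}
u=y^{L_1},\qquad v=y^{L_2},\qquad w=|v|^2,\qquad f=m^2\,\mathbf 1\{L=(1,m)\},\\
s=m^2\big(\mathbf 1\{L_2\equiv L_1-1\!\!\pmod m\}-\mathbf 1\{L_2=L_1\}\big).
\end{gathered}
$$

Then (9) and (10) hold in every stratum, and (12) holds.

Let the labelled points represent these numbers. Use Lemma 3 to position the auxiliary points for (9) and (10), as functions of $L$ and of $L_2$ respectively. Give the frame the homogeneous coordinates (6), and give a point at $(x,y)$ the coordinates $(1,x,y)$.

For each $W\in\mathcal W$ and each stratum of its level, choose coefficients $\ell=(\ell_0,\ell_1,\ell_2)\neq0$ of a line through its three points. Each triple includes a finite point, so $(\ell_1,\ell_2)\ne0$. Choose $\theta>0$ such that $\ell_2\ne\theta\ell_1$ for all of these finitely many lines.

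For $0<\epsilon<1$, define

$$S\lambda=(\lambda_0,\ \epsilon\lambda_2,\ \lambda_1+\theta\lambda_2),\qquad S^*\ell=(\ell_0,\ (\ell_2-\theta\ell_1)/\epsilon,\ \ell_1).$$

These maps are invertible and satisfy $S\lambda\cdot S^*\ell=\lambda\cdot\ell$. They therefore preserve incidence and non-incidence.

**Step 2: The distribution.** Let $R$ be uniform and independent of $L$. Given $(R,L)$, let all points and lines be independent, with

$$E[X\mid R,L]=a_X\cdot\xi,\qquad E[W\mid R,L]=b_W\cdot\xi.$$

The vectors, chosen below, will have $\ell^1$-norm less than 1, so the distribution is positive. Since $\xi$ has orthonormal coordinates with mean zero, this notation agrees with Section 4.1, and every binary variable has mean zero. Each $b_W$ will depend only on the variables in the level of $W$. This makes all pairing statements hold.

For the points of Step 1, put $a_X=\kappa S\lambda$, where $\lambda$ is the coordinate vector of $X$ and $\kappa>0$ is a small constant that does not depend on $\epsilon$. Take $b_{W_1}$ and $b_{W_2}$ to be small nonzero multiples of $S^*(0,1,0)$ and $S^*(0,0,1)$. Put $b_{W_0}=(1/2,0,0)$ and $b_{W_3}=(0,0,1/2)$.

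For $W\in\mathcal W$, let $b_W(c)$ be the multiple of $S^*\ell$ that has positive second coordinate and $\ell^1$-norm $1-\epsilon$. Put $a_{H_W}=(0,1-\epsilon,0)$.

The frame, fixedness, finiteness and incidence statements for these variables hold by construction. The statements (8) hold because $a_X$ is affine in the number represented, $u$ depends only on $L_1$, and (12) holds. The statements $X\perp W_0\mid R_1$ hold because $W_0$ is generated from $R_1$ alone.

For each labelled $X$,

$$\rho(X,W_0)=\kappa/2,\qquad\rho(F_3,W_3)=\kappa(1+\theta)/2.$$

Neither depends on $\epsilon$. Let $K$ be the reciprocal of their product. As $\epsilon\to0$, each $b_W(c)$ with $W\in\mathcal W$ tends to $(0,1,0)$, so $\rho(H_W,W)\to1$. Fix $\epsilon$ so small that these correlations are positive and

$$\Gamma K^{2d+4}\sum_{W\in\mathcal W}\{1-\rho(H_W,W)^2\}\le1.$$

**Step 3: Level $\emptyset$.** Let the number in each meter be the actual correlation of its pair. At level $\emptyset$ the points $X_s$ and $X_f$ represent 0 and 1, by (5) and (12). So (11) holds for a suitable real $\zeta$.

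Use Lemma 3 to position the remaining finite points, and choose lines through the required triples. Give these points and lines constant vectors, namely small nonzero multiples of $S\lambda$ and $S^*\ell$. For each collinearity line $W$ of level $\emptyset$, take $a_{H_W}=b_W$.

In a meter with number $t$, use a separate small scale $\delta>0$:

$$a_{P_1}=\delta S(1,1,t),\quad a_{P_2}=\delta S(1,t,1),\quad b_{Q_1}=\delta S^*(0,1,0),\quad b_{Q_2}=\delta S^*(0,0,1).$$

No other vector depends on $\delta$. Every statement of the system now holds, except possibly the statements (7). In each meter,

$$E[XW]=t,\qquad E[P_1Q_1]=E[P_2Q_2]=\delta^2,\qquad E[P_1Q_2]=E[P_2Q_1]=\delta^2t.$$

**Step 4: The statements (7).** Consider adding to the mass function a multiple of a nonempty product of distinct binary variables. This changes the expectation of that product and of no other such product. It also preserves every margin that omits one of the factors.

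In each meter, use such additions to arrange that

$$E[P_1X]=E[Q_1X]=E[P_2W]=E[Q_2W]=\delta,\qquad E[Q_2X]=E[Q_1W]=\delta t,$$

and that the product of the three variables in each statement of (7) has expectation zero.

Suppose that three signs $B_1,B_2,B_3$ have mean zero, that $E[B_1B_2B_3]=0$, and that $E[B_1B_3]=E[B_1B_2]\,E[B_2B_3]$. Their mass function is then

$$\tfrac18\,(1+E[B_1B_2]\,b_1b_2)(1+E[B_2B_3]\,b_2b_3),$$

so $B_1\perp B_3\mid B_2$. The moments displayed in Steps 3 and 4 therefore give all six statements (7).

Each altered product contains one of $P_1,P_2,Q_1,Q_2$, together with the $X$ or the $W$ of the same meter. Outside (7), those four variables share a statement only with one another, $R$, $L$, $F_0,F_1,F_2$, and the lines that position $P_1$ and $P_2$. None of these is $X$ or $W$. So no other statement is disturbed.

Each altered expectation is $O(\delta)$ both before and after the change, so the additions are $O(\delta)$. As $\delta\to0$, the mass function of Step 3 tends to a strictly positive limit. For small $\delta$ the altered mass function is therefore strictly positive, and it is a solution. ∎

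### A.2 Proof Of Theorem 2

If no variable is unrestricted, Tarski's decision procedure applies directly. Otherwise, let $L$ be the unrestricted variable and let $B$ be the set of $r$ binary variables, which includes $Y$.

A failure of identification consists of two quadruples, and hence of eight distributions. For each value $l$ of $L$, collect their probabilities $p(L=l,B=\cdot)$ into a vector $x_l$ of dimension $8\cdot2^r$. By Carathéodory's theorem for cones, there are a set $I$ of at most $2^{r+3}$ values and weights $\lambda_l>0$ such that

$$\sum_l x_l=\sum_{l\in I}\lambda_lx_l.$$

Restrict $L$ to $I$, and replace $p(l,b)$ by $\lambda_lp(l,b)$ in all eight distributions. The results are strictly positive and have the same margins on $B$ as before. Conditionals given a set containing $L$ are unchanged. Conditional probabilities of $L=l$ given a subset of $B$ are multiplied by $\lambda_l$ in all eight distributions.

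Thus every listed condition still holds, the observed arms still agree, and the targets still differ. It suffices to apply Tarski's procedure to each size of $L$ up to $2^{r+3}$. ∎
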